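\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage[small,bf]{caption}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\bookbox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}\small #1\end{minipage}}}

\begin{document}

\title{Small-Loss Regret in Online Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online linear optimization over binary vectors with $m$ ones in dimension $d$, when the best action has cumulative loss at most $L$. Under semi-bandit feedback the minimax regret is known to be $\sqrt{dL}$ up to logarithmic factors, and for $m=1$ these factors were recently removed. We show that they cannot be removed in general, and we determine the minimax regret up to a numerical constant for every $L$, every horizon $n$ and every $m\le d/2$. It is of order $\sqrt{dL\log(em)}$ when $d\log(em)\le L\le n$, and the logarithm disappears gradually as $L$ approaches $mn$. The upper bound is attained, without knowledge of $L$, by mirror descent with the Bose--Einstein potential. Finally, for undirected feedback graphs with independence number $\alpha$, the same strategy attains the optimal leading term $\sqrt{\alpha L\log(ed/\alpha)}$.
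\end{abstract}

\section{Introduction.}

Online combinatorial optimization is a game of $n$ rounds between a player and an adversary. The player has a set of actions $\cA\subset\{0,1\}^d$, with $\|a\|_1=m$ for all $a\in\cA$. In round $t$ she draws an action $a_t\in\cA$ while the adversary picks $z_t\in[0,1]^d$, and she loses $a_t^Tz_t$. Her choice depends on her past observations. The adversary may use the whole past, but not the current draw. The two feedback models that we consider are given in Figure~\ref{fig:game}. The loss of the best action and the regret are
\[
L^*=\min_{a\in\cA}\E\sum_{t=1}^n a^Tz_t ,\qquad R_n=\E\sum_{t=1}^n a_t^Tz_t-L^* .
\]

Audibert, Bubeck, and Lugosi \cite{ABL} proved that the worst-case regret under semi-bandit feedback is of order $\sqrt{mdn}$. Their key idea is to run mirror descent on the convex hull of $\cA$ with a regularizer built from a scalar \emph{potential}, and to choose this potential so that no logarithmic factor remains. In this paper we use that idea for a different question. A bound in terms of $n$ says little when $L^*$ is much smaller than $mn$, and one then asks for a \emph{small-loss} (or first-order) bound, which grows with $L^*$. We determine the best possible bound of this kind.

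\begin{figure}[t]
\bookbox{
In each round $t=1,\dots,n$:
\begin{itemize}
\item[(1)] the player draws $a_t\in\cA$ and, at the same time, the adversary picks $z_t\in[0,1]^d$;
\item[(2)] the player loses $a_t^Tz_t$ and receives one of the following.
\begin{itemize}
\item \emph{Semi-bandit feedback:} the values $z_t(i)$ for which $a_t(i)=1$.
\item \emph{Graph feedback:} here $\cA=\{e_1,\dots,e_d\}$, and an undirected graph on $\{1,\dots,d\}$ is known. If $a_t=e_j$, she sees $z_t(i)$ for $i\in N(j)$, the set formed by $j$ and its neighbors.
\end{itemize}
\end{itemize}}
\caption{The game and the two feedback models.}\label{fig:game}
\end{figure}

\subsection{Motivating examples.}
Small losses are typical when a loss records a failure and some configuration rarely fails.
\begin{itemize}
\item \textbf{$\mathbf m$-sets.} A transmitter uses $m$ out of $d$ channels and learns which of its packets were dropped. Here $\cA$ contains all vectors with $m$ ones. Our lower bound holds for this set.
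\item \textbf{Assignments.} An operator matches $m$ users to channels, as in Neu \cite{Neu}. The coordinates are the user--channel pairs, and $L^*$ is small as soon as one reliable matching exists.
\item \textbf{Side observations.} Testing one of $d$ options also reveals whether similar options would have failed. The similarities form a feedback graph.
\end{itemize}

\subsection{Previous work.}
We only quote the leading term of each bound.
\begin{itemize}
\item \textbf{Multi-armed bandit.} For $m=1$, Allenberg, Auer, Gy\"orfi, and Ottucs\'ak \cite{AAGO} obtained $\sqrt{dL^*\log d}$. Foster, Li, Lykouris, Sridharan, and Tardos \cite{FLLST} obtained $\sqrt{dL^*\log n}$ with the logarithmic barrier. Gerchinovitz and Lattimore \cite{GL} proved a lower bound of order $\sqrt{dL^*}$, which was recently matched by Zhang \cite{Z}.
\item \textbf{Semi-bandit.} The first small-loss bound, $m\sqrt{dL^*\log(d/m)}$, is due to Neu \cite{Neu}. Lykouris, Sridharan, and Tardos \cite{LST} proved $\sqrt{(d+m^3)L^*}$ up to logarithms, and Wei and Luo \cite{WL} proved $\sqrt{dL^*\log n}$. Bubeck and Sellke \cite{BS} used minimax duality to obtain $\sqrt{dL}$ up to logarithms that do not involve $n$, when a bound $L\ge L^*$ is given. To our knowledge the best lower bound was of order $\sqrt{dL}$. It follows from the worst-case lower bound over $L/m$ rounds.
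\item \textbf{Graph feedback.} This model is due to Mannor and Shamir \cite{MS}. Over undirected graphs with independence number $\alpha$, the worst-case regret is of order $\sqrt{\alpha n\log(ed/\alpha)}$, by Eldowa, Esposito, Cesari, and Cesa-Bianchi \cite{EECC} and Chen, He, and Zhang \cite{CHZ}. Small-loss bounds were studied in \cite{LST} and by Lee, Luo, and Zhang \cite{LLZ}. Recently Zhang, Zhang, Luo, and Mineiro \cite{ZZLM} reached $\sqrt{\alpha L^*}$ up to logarithmic factors, for the larger class of strongly observable directed graphs. They left the reduction of these factors open.
\end{itemize}

\subsection{Contribution and contents of the paper.}
Our main object is the minimax regret of the semi-bandit game with loss budget $L\in[0,mn]$,
\[
V(m,d,n,L)=\max_{\cA}\ \inf_{\text{player}}\ \sup_{\text{adversary}:\,L^*\le L}R_n .
\]
Throughout the paper we write
\begin{equation}\label{eq:rho}
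M=\min\Big\{m,\frac{mn}{L}\Big\},\qquad H=d\log(eM),\qquad \rho=\frac{H}{\log\big(1+\sqrt{H/L}\big)},
\end{equation}
with $M=m$ and $\rho=0$ if $L=0$. The elementary inequalities
\begin{equation}\label{eq:log}
\frac1\eta\le\frac1{\log(1+\eta)}\le\frac1\eta+\frac12\qquad(\eta>0)
\end{equation}
give $\sqrt{HL}\le\rho\le\sqrt{HL}+H/2$.

\begin{theorem}\label{th:main}
There is a numerical constant $c>0$ such that for all $d\ge2m$, $n\ge1$ and $0\le L\le mn$,
\[
c\,\min\{mn,\,d+\rho\}\le V(m,d,n,L)\le18\min\{mn,\,d+\rho\}.
\]
\end{theorem}

In particular, the minimax regret is of order $\sqrt{dL\log(em)}$ for $d\log(em)\le L\le n$. Thus the rate $\sqrt{dL}$, which is correct both for $m=1$ \cite{Z} and for $L=mn\ge d$ \cite{ABL}, is false in general. The theorem also covers very small budgets. For $n\ge d$ and large $m$, the regret is of order $d$ at $L=0$, and of order $d\log m/\log\log m$ at $L=d$.

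Our second result is the bound $O\big(\sqrt{\alpha L^*\log(ed/\alpha)}+\alpha\log(ed/\alpha)\big)$ under graph feedback. Its leading term is optimal, which answers the question of \cite{ZZLM} for the graphs of Figure~\ref{fig:game}. Table~\ref{tab} compares both results with earlier bounds.

Section~\ref{sec:alg} describes the strategy and proves a general inequality for it. Section~\ref{sec:semi} gives the two halves of Theorem~\ref{th:main}, and Section~\ref{sec:graph} treats graph feedback. The lower bound and a technical lemma are proved in the Appendix.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
 & Semi-bandit & Undirected graph\\ \hline
Earlier upper bound & $\sqrt{dL\log n}$ & $\sqrt{\alpha L}$ times logarithms\\ \hline
Lower bound & $\boldsymbol{\sqrt{dL\log(em)}}$ & $\sqrt{\alpha L\log(ed/\alpha)}$\\ \hline
Upper bound & $\boldsymbol{\sqrt{dL\log(em)}}$ & $\boldsymbol{\sqrt{\alpha L\log(ed/\alpha)}}$
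\end{tabular}
\end{center}
\caption{Order of the minimax regret when $L^*\le L$, for large $L$ and $n\ge L$. Bold entries are proved in this paper.}\label{tab}
\end{table}

\section{Algorithm.}\label{sec:alg}

\subsection{The Bose--Einstein potential.}
The construction of \cite{ABL}, which extends the INF strategy of Audibert and Bubeck \cite{AB}, attaches to a potential $\psi$ the regularizer $F(x)=\sum_i\int_0^{x(i)}\psi^{-1}(s)\,ds$. For a threshold $\theta>0$ we take
\[
\psi(s)=\frac{\theta}{e^{-\theta s}-1}\quad(s<0),\qquad\text{so that}\qquad\psi^{-1}(x)=\frac1\theta\log\frac{x}{x+\theta}.
\]
The regularizer and its Legendre--Fenchel transform are
\[
F(x)=-\sum_{i}g\Big(\frac{x(i)}\theta\Big),\qquad F^*(v)=-\sum_i\log\big(1-e^{\theta v(i)}\big),
\]
where $g(y)=(1+y)\log(1+y)-y\log y$ is the classical Bose--Einstein entropy. The function $g$ is nonnegative, increasing and strictly concave on $[0,\infty)$. From its definition, and from $g(1)=\log4$ and $g'(y)=\log(1+1/y)\le1/y$, we have
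\begin{equation}\label{eq:g}
y\,g(1/y)=g(y)\le\log(4y)\le\tfrac32\log(ey)\qquad\text{for }y\ge1 .
\end{equation}

Here is the reason for this choice. The inverse Hessian of $F$ is diagonal with entries $x(i)(x(i)+\theta)$. So $F$ behaves like the logarithmic barrier above $\theta$, and like a multiple of the negative entropy below $\theta$. (Sums of these two regularizers, as used by Bubeck, Cohen, and Li \cite{BCL}, behave in the opposite way.) Above $\theta$, the variance of the loss estimates is paid for by the player's own loss. Below $\theta$, it is paid for by $\theta$ times the estimated loss of the coordinate. If every coordinate is dropped once its estimated loss exceeds a budget $B$, and $\theta=1/d$, the latter terms add up to about $B$. For this $\theta$ the range of $F$ is at most $d\,g(m)\le d\log(4m)$.

The idea of keeping the estimated losses bounded by no longer playing bad coordinates comes from \cite{AAGO}, and variants appear in \cite{Neu,LST,BS}.

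\subsection{Mirror descent with a loss budget.}
The strategy runs in epochs, one of which is described in Figure~\ref{fig:alg}. We write mirror descent in its regularized-leader form. While an epoch lasts, some action has estimated loss at most $B$, and this action lies in $\cA_t$. Hence step (b) is well defined. It is a convex program over a face of $\Conv(\cA)$.

\begin{figure}[t]
\bookbox{
Parameters: learning rate $\eta>0$, threshold $\theta>0$, budget $B>0$.

\smallskip
Set $\tL_0=0$. For $t=1,2,\dots$, counted from the start of the epoch:
\begin{itemize}
\item[(a)] Let $\cA_t$ be the set of actions that only use coordinates $i$ with $\tL_{t-1}(i)\le B$.
\item[(b)] Compute $x_t=\argmin_{x\in\Conv(\cA_t)}\big\{\eta\,x^T\tL_{t-1}+F(x)\big\}$.
\item[(c)] Play a random $a_t\in\cA_t$ with mean $x_t$.
\item[(d)] Form an estimate $\tz_t$ from the feedback and set $\tL_t=\tL_{t-1}+\tz_t$.
\item[(e)] End the epoch if $\min_{a\in\cA}a^T\tL_t>B$ or if the game is over.
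\end{itemize}}
\caption{One epoch of the strategy.}\label{fig:alg}
\end{figure}

Write $\E_t$ for the expectation given the past and $z_t$. All our estimates satisfy
\begin{equation}\label{eq:est}
\tz_t(i)\ge0,\qquad x_t(i)\tz_t(i)\le1,\qquad\E_t\,\tz_t(i)=z_t(i)\ind_{x_t(i)>0},
\end{equation}
with $\tz_t(i)=0$ whenever $x_t(i)=0$. The next result puts no upper limit on $\eta$. This matters because the optimal learning rate is large when $L$ is much smaller than $H$.

\begin{theorem}\label{th:epoch}
Assume \eqref{eq:est}. Consider an epoch of $\tau$ rounds and let $\lambda=\min_{a\in\cA}a^T\tL_{\tau-1}$. Then $\lambda\le B$ and
\[
\sum_{t<\tau}x_t^T\tz_t\le\lambda+\frac{\eta B}2+\frac{d\,g\big(m/(d\theta)\big)}{\log(1+\eta)}+Q,\quad\text{where}\quad Q=\sum_{t<\tau}\sum_{i=1}^dx_t(i)\tz_t(i)\big(1-e^{-\eta\theta\tz_t(i)}\big).
\]
\end{theorem}

\begin{proof}
We have $\lambda\le B$ because the epoch reached round $\tau$. Let $\Phi_t$ be the minimal value in step (b). Fix $t<\tau$ and ignore the coordinates that no action of $\cA_t$ uses. Since $g'(0+)=\infty$, all remaining coordinates of $x_t$ are positive. By the optimality of $x_t$, every $x\in\Conv(\cA_t)$ satisfies
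\[
\eta\,x^T\tL_{t-1}+F(x)\ge\Phi_t+F(x)-F(x_t)-(x-x_t)^T\nabla F(x_t).
\]
We add $\eta\,x^T\tz_t$ to both sides and take $x=x_{t+1}$, which is allowed since $\cA_{t+1}\subset\cA_t$. Bounding the right-hand side by its minimum over $x\ge0$ gives
\begin{align*}
\Phi_{t+1}-\Phi_t&\ge F^*\big(\nabla F(x_t)\big)-F^*\big(\nabla F(x_t)-\eta\tz_t\big)\\
&=\sum_i\log\Big(1+\frac{x_t(i)}\theta\big(1-e^{-\eta\theta\tz_t(i)}\big)\Big).
\end{align*}
For a given $i$ put $y=x_t(i)\tz_t(i)\in[0,1]$ and $\sigma=\eta\theta\tz_t(i)$. As $1-e^{-\sigma}\ge\sigma e^{-\sigma}$, the $i$th term is at least $\log(1+\eta ye^{-\sigma})$. By concavity this is at least $ye^{-\sigma}\log(1+\eta)$. Summing over $i$ and $t$,
\[
\log(1+\eta)\Big(\sum_{t<\tau}x_t^T\tz_t-Q\Big)\le\Phi_\tau-\Phi_1 .
\]
An action attaining $\lambda$ belongs to $\cA_\tau$, and $F\le0$, so $\Phi_\tau\le\eta\lambda$. Jensen's inequality gives $-\Phi_1\le d\,g(m/(d\theta))$. Finally, $\eta\lambda/\log(1+\eta)\le\lambda+\eta B/2$ by \eqref{eq:log}.
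\end{proof}

We chain the epochs with a doubling trick in which the quantity that doubles is the target regret. Let $\varphi:[0,\infty)\to(0,\infty)$ be continuous, concave, nondecreasing and unbounded. Epoch $k=1,2,\dots$ uses a budget $B_k>0$ such that $\varphi(B_k)=2^k\varphi(0)$. Let $K$ be the number of epochs that are started, and define
\[
\Delta_k=\max_{a\in\cA}\sum_{t\in\text{epoch }k}(x_t-a)^T\tz_t ,
\]
with $\Delta_k=0$ for $k>K$.

\begin{lemma}\label{lem:double}
Assume \eqref{eq:est}, and let $C>0$. If $\E\Delta_k\le C\varphi(B_k)\,\P(K\ge k)$ for all $k$, then $R_n\le4C\varphi(L^*)$.
\end{lemma}

\begin{proof}
Let $a^*$ attain $L^*$ and put $Y=\sum_{t=1}^n\tz_t^Ta^*$. By \eqref{eq:est}, $\E Y\le L^*$ and $\E\,x_t^T\tz_t=\E\,a_t^Tz_t$. Hence
\[
R_n\le\sum_k\E\Delta_k\le C\varphi(0)\,\E\,2^{K+1}.
\]
If $K\ge2$, then epoch $K-1$ exhausted its budget, so $Y>B_{K-1}$. Thus $2^{K-1}\varphi(0)\le\varphi(Y)$, and this also holds if $K=1$. By Jensen's inequality, $R_n\le4C\,\E\varphi(Y)\le4C\varphi(L^*)$.
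\end{proof}

\section{Semi-bandit feedback.}\label{sec:semi}
Here we use the usual estimate $\tz_t(i)=z_t(i)a_t(i)/x_t(i)$ for $x_t(i)>0$, which satisfies \eqref{eq:est}. The target regret is
\begin{equation}\label{eq:phi}
\varphi(B)=d+\inf_{\eta>0,\ \mu\ge1}\Big\{\frac{d\,g(\mu)}{\log(1+\eta)}+\frac{\eta B}2+\frac{\eta m}\mu\min\{B,n\}\Big\}.
\end{equation}
As an infimum of continuous, concave, nondecreasing functions, $\varphi$ is upper semicontinuous, concave and nondecreasing, and hence continuous. Moreover $\varphi(0)=d$ and $\varphi(B)\ge\sqrt{2dB}$. For $B>0$ the infimum is attained, since the sublevel sets are compact. Epoch $k$ uses a minimizer $(\eta,\mu)$ for $B=B_k$ and the threshold $\theta=m/(d\mu)$. None of these choices depends on $L^*$.

\begin{theorem}\label{th:upper}
For every $\cA$, every adversary and every $L\in[L^*,mn]$, this strategy satisfies $R_n\le6d+18\rho$. In particular,
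\[
R_n\le18\sqrt{dL^*\log(em)}+15\,d\log(em).
\]
\end{theorem}

\begin{proof}
Consider epoch $k$, and let $Q_k$ be its term $Q$ in Theorem~\ref{th:epoch}, with $Q_k=0$ if $k>K$. We bound it in two ways, starting from
\[
Q_k\le\sum_{t\in\text{epoch }k}\ \sum_i\min\{1,\eta\theta\tz_t(i)\}.
\]
For a fixed $i$, the rounds with $\tL_t(i)\le B_k$ contribute at most $\eta\theta B_k$. The round in which $\tL_t(i)$ passes $B_k$ contributes at most $1$, and afterwards $\tz_t(i)=0$. Hence $Q_k\le d+\eta\theta dB_k$. On the other hand, the past determines whether a round belongs to epoch $k$, so \eqref{eq:est} gives $\E Q_k\le\eta\theta dn\,\P(K\ge k)$. Since $\theta d=m/\mu$, we obtain
\[
\E Q_k\le\Big(d+\frac{\eta m}\mu\min\{B_k,n\}\Big)\P(K\ge k).
\]
The last round of the epoch has $x_\tau^T\tz_\tau\le m\le\varphi(B_k)/2$, and $\min_aa^T\tL_\tau\ge\lambda$. Therefore Theorem~\ref{th:epoch} yields $\E\Delta_k\le\frac32\varphi(B_k)\P(K\ge k)$. By Lemma~\ref{lem:double}, $R_n\le6\varphi(L^*)\le6\varphi(L)$.

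If $L=0$ we are done. Otherwise take $\mu=M$ and $\eta=\sqrt{H/L}$ in \eqref{eq:phi}. Then $\frac mM\min\{L,n\}=L$, and \eqref{eq:g} gives
\[
\varphi(L)\le d+\tfrac32\rho+\tfrac32\sqrt{HL}\le d+3\rho .
\]
The second statement follows by taking $L=L^*$ and using $\rho\le\sqrt{HL}+H/2$ and $M\le m$.
\end{proof}

If $n$ is unknown, one replaces $\min\{B,n\}$ by $B$ in \eqref{eq:phi}. The same proof with $\mu=m$ still gives the second bound of the theorem.

The factor $\log(eM)$ comes from the range of $F$, and one might expect a better potential to remove it. The next theorem shows that no strategy can do so. Together with Theorem~\ref{th:upper} and the trivial bound $R_n\le mn$, it proves Theorem~\ref{th:main}.

\begin{theorem}\label{th:lower}
There is a numerical constant $c>0$ with the following property. Let $d\ge2m$, $n\ge1$, $0\le L\le mn$, and let $\cA$ be the set of all $m$-sets. For every strategy there is a fixed sequence $z_1,\dots,z_n\in\{0,1\}^d$ such that
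\[
L^*\le L\qquad\text{and}\qquad R_n\ge c\,\min\{mn,\,d+\rho\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and its idea is as follows. Suppose that $m-u$ coordinates of the best action are already known and have zero loss. Over the next $T$ rounds the best action loses at most $uT$, while the search for $u/2$ further good coordinates costs a regret of order $\sqrt{d\,uT}$. The adversary then sets the loss of these coordinates to zero and starts again with $u/2$ in place of $u$. At least $d/2$ candidates remain, so the new search is as costly as the previous one, and a single action profits from all the searches. With $J\approx\log m$ phases and a budget $uT=L/J$ for each, the regret is of order $J\sqrt{dL/J}=\sqrt{dLJ}$.

\section{Graph feedback.}\label{sec:graph}
Now $m=1$. Let $\alpha$ be the independence number of the graph and put $H_\alpha=\alpha\log(ed/\alpha)$. When $a_t=e_j$ we use the standard estimate
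\[
\tz_t(i)=\frac{z_t(i)\ind_{i\in N(j)}}{P_t(i)}\quad\text{for }x_t(i)>0,\qquad\text{where }P_t(i)=\sum_{l\in N(i)}x_t(l).
\]
It satisfies \eqref{eq:est}. We take $\varphi(B)=\sqrt{H_\alpha(B+4H_\alpha)}$. An epoch with budget $B$ uses $\theta=1/\alpha$ and $\eta=H_\alpha/\varphi(B)\le1/2$.

\begin{theorem}\label{th:graph}
Against every adversary, this strategy satisfies
\[
R_n\le80\sqrt{\alpha L^*\log(ed/\alpha)}+160\,\alpha\log(ed/\alpha).
\]
\end{theorem}

\begin{proof}
Consider an epoch with budget $B$ and $\tau$ rounds, and put $S=\sum_{t<\tau}x_t^T\tz_t$. Define
\[
w_t(i)=e^{-\eta\theta\tL_{t-1}(i)}\ind_{\tL_{t-1}(i)\le B},\qquad W_t(i)=\sum_{l\in N(i)}w_t(l).
\]
By the optimality condition in step (b), $\psi^{-1}(x_t(i))+\eta\tL_{t-1}(i)$ has the same value for all $i$ with $w_t(i)>0$. Thus, for some $c_t>0$ and all $i$,
\[
x_t(i)=c_t\,w_t(i)\big(x_t(i)+\theta\big).
\]
In particular $P_t(i)\ge c_t\theta W_t(i)$.

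We split the terms of $Q$ according to the size of $x_t(i)$. If $x_t(i)>\theta$, the term is at most $\eta\theta\tz_t(i)\le\eta x_t(i)\tz_t(i)$. If $0<x_t(i)\le\theta$, then
\[
x_t(i)\tz_t(i)\le\frac{x_t(i)}{P_t(i)}\le\frac{2w_t(i)}{W_t(i)},
\]
so the term is at most $2\big(w_t(i)-w_{t+1}(i)\big)/W_t(i)$. Lemma~\ref{lem:graph}(ii) in the Appendix, with $b=\eta B/\alpha$, now gives
\[
Q\le\eta S+4\eta B+4H_\alpha .
\]
By \eqref{eq:g}, $d\,g(\alpha/d)=\alpha\,g(d/\alpha)\le\frac32H_\alpha$. By \eqref{eq:log}, $1/\log(1+\eta)\le5/(4\eta)$. Using Theorem~\ref{th:epoch}, $\lambda\le B$ and $\eta\le1/2$, we get
\[
(1-\eta)(S-\lambda)\le\tfrac{11}2\eta B+4H_\alpha/\eta .
\]
Since $\eta B\le\varphi(B)=H_\alpha/\eta$, it follows that $S-\lambda\le19\varphi(B)$. In the last round, Lemma~\ref{lem:graph}(i) gives $x_\tau^T\tz_\tau\le\alpha\le\varphi(B)$. So Lemma~\ref{lem:double} applies with $C=20$, and $R_n\le80\varphi(L^*)$.
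\end{proof}

The leading term cannot be improved. Chen, He, and Zhang \cite{CHZ} proved that on a disjoint union of cliques of sizes $d_1,\dots,d_\alpha$, the minimax regret over $T$ rounds is of order $\sqrt{T\sum_k\log(d_k+1)}$ for all large enough $T$. Take $d\ge2$, cliques of nearly equal size and $T=\lfloor L\rfloor\le n$, and set all later losses to zero. Then $L^*\le L$, and for large $L$ the regret is at least a constant times $\sqrt{\alpha L\log(ed/\alpha)}$. Lemma~\ref{lem:graph} uses the symmetry of the edges, and we leave open the exact logarithmic factor for directed graphs.

\appendix

\section{Proof of Theorem \ref{th:lower}.}\label{app:lower}
We construct a random loss sequence together with a random action $a^*$ whose total loss is always at most $L$. It suffices to bound $\E\sum_t(a_t-a^*)^Tz_t$ from below, since some realization of the sequence is then at least as bad for the player. The analysis of a single noisy phase, in the third step, follows the argument of Auer, Cesa-Bianchi, Freund, and Schapire \cite{ACFS}. That argument was adapted to parallel games in \cite{ABL}, and to $m$-sets by Lattimore, Kveton, Li, and Szepesv\'ari \cite{LKLS}. The logarithm comes from the nesting of the phases.

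\medskip\noindent{\em First step: definitions.}

Fix integers $m\ge u_1>\dots>u_J>u_{J+1}=0$, and phase lengths $T_1,\dots,T_J$ with sum at most $n$. After the last phase all losses are zero. Put
\[
k_j=u_j-u_{j+1},\qquad q_j=\lfloor(d-m)/u_j\rfloor+1 .
\]
Since $d\ge2m$, we have
\begin{equation}\label{eq:q}
q_j\ge2,\qquad d/2\le u_jq_j\le d-m+u_j\le d,\qquad u_j\lfloor q_j/2\rfloor\ge d/6 .
\end{equation}
Phase $j$ starts with a set $Z_j$ of $m-u_j$ coordinates, which have zero loss throughout the phase. The set $Z_1$ is arbitrary. Outside $Z_j$ we form, by a fixed rule, $k_j$ disjoint groups of $q_j$ coordinates, as \eqref{eq:q} allows. In each group one coordinate is \emph{marked}, uniformly and independently. The set $Z_{j+1}$ consists of $Z_j$ and these marked coordinates, and $a^*$ is the indicator vector of $Z_{J+1}$.

Outside $Z_j$, the losses of phase $j$ are of one of two types.
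\begin{itemize}
\item \emph{Noiseless.} The marked coordinates have loss $0$, and all others have loss $1$.
\item \emph{Noisy.} Each group is independently declared \emph{active} with probability $1/2$. The losses are independent Bernoulli variables. Their mean is $1/2-\eps_j$ for the marked coordinates of active groups and $1/2$ for all others, where $\eps_j=\frac1{16}\sqrt{q_j/T_j}$.
\end{itemize}
Let $r_j$ be the expected regret against $a^*$ during phase $j$. In the next two steps we drop the index $j$. We condition on the earlier phases and on the player's internal randomization, so that she is deterministic.

\medskip\noindent{\em Second step: a noiseless phase.}

We show that
\begin{equation}\label{eq:noiseless}
r\ge uT/8\qquad\text{if }T\le q/2\text{ and }k\ge15u/16 .
\end{equation}
Call a group \emph{missed} if its marked coordinate is never played during the phase. Call it \emph{costly} if at least $T$ of its unmarked coordinates are played. The player's loss in each round is at least the number of missed groups. Her total loss is also at least $T$ times the number of costly groups. So it is at least $T/2$ times the number of groups that are missed or costly.

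Fix a group and the marks of all other groups. Run the player on the fictitious losses in which this whole group has loss $1$. List the coordinates of the group that she plays in the order of their first play, breaking ties by index. The list does not depend on the mark of the group. The true and the fictitious actions agree up to and including the first round in which the marked coordinate is played. Hence, if the group is neither missed nor costly, its mark is among the first $T$ entries of the list. This has probability at most $T/q\le1/2$.

The player's expected loss is therefore at least $kT/4\ge15uT/64$. The loss of $a^*$ is $(u-k)T\le uT/16$, and \eqref{eq:noiseless} follows.

\medskip\noindent{\em Third step: a noisy phase.}

We show that
\begin{equation}\label{eq:noisy}
r\ge\frac{\eps kT}4\ge\frac1{128}\sqrt{\frac{d\,uT}2}\qquad\text{if }T\ge q\ge32\text{ and }k\ge u/2 .
\end{equation}
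The second inequality follows from the definition of $\eps$ and from \eqref{eq:q}. For the first, note that $\eps\le1/16$. Let $n_i$ be the number of plays of coordinate $i$ in the phase, and let $U=\sum_{i\notin Z}n_i\ge uT$. Write $i_G$ for the marked coordinate of group $G$. The $u-k$ coordinates of $a^*$ that are marked in later phases have mean loss $1/2$ in this phase. Therefore
\begin{equation}\label{eq:dec}
r=\frac12(\E U-uT)+\eps\sum_G\E\big[\ind_{G\text{ active}}\,(T-n_{i_G})\big],
\end{equation}
and both terms are nonnegative. If $\E U\ge2uT$, the first term already gives \eqref{eq:noisy}. So assume $\E U<2uT$.

Let $\E_{G,0}$ denote expectation given that $G$ is inactive. For $i\in G$, let $\E_{G,i}$ denote expectation given that $G$ is active and $i_G=i$. Since $\E_{G,0}\,n_i\le2\E n_i$,
\begin{equation}\label{eq:avg}
\frac1{kq}\sum_G\sum_{i\in G}\E_{G,0}\,n_i\le\frac{2\E U}{kq}\le\frac{8T}q .
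\end{equation}
Consider the joint law of the observations and of the marks and activities of the other groups. By the chain rule, the Kullback--Leibler divergence of this law under $\E_{G,0}$ with respect to the law under $\E_{G,i}$ is
\[
-\tfrac12\log(1-4\eps^2)\,\E_{G,0}\,n_i\le4\eps^2\,\E_{G,0}\,n_i .
\]
Pinsker's inequality gives $\E_{G,i}\,n_i\le\E_{G,0}\,n_i+T\eps\sqrt{2\E_{G,0}\,n_i}$. By \eqref{eq:avg} and the concavity of the square root,
\[
\frac1{kq}\sum_G\sum_{i\in G}\E_{G,i}\,n_i\le\frac{8T}q+4T\eps\sqrt{\frac Tq}\le\frac T2 .
\]
Each group is active with probability $1/2$, so the second term of \eqref{eq:dec} is at least $\eps kT/4$.

\medskip\noindent{\em Fourth step: small budgets.}

First take one noiseless phase, with $u_1=m$ and $T_1=\min\{n,\lfloor q_1/2\rfloor\}$. Then $a^*$ has zero loss, and by \eqref{eq:q} and \eqref{eq:noiseless} the regret is at least $\min\{mn,d\}/48$. This proves the theorem if $L=0$ or $mn\le d$. From now on we assume $L>0$ and $mn>d$, and it remains to force a regret of order $\rho$. Put $\Lambda=\log(eM)=H/d$.

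Suppose that $L\le512H$. We use noiseless phases with
\[
\kappa=16+\lceil H/L\rceil,\quad J=\max\Big\{1,\Big\lfloor\frac\Lambda{\log\kappa}\Big\rfloor-1\Big\},\quad u_j=\lceil d/n\rceil\,\kappa^{J-j},\quad T_j=\lfloor q_j/2\rfloor .
\]
We check that $u_1\le m$. For $J=1$ this follows from $mn>d$. For $J>1$ we have $\kappa^{J-1}\le eM/\kappa^2$. Moreover $d\le\kappa L$, so
\[
\lceil d/n\rceil\le2\kappa\max\{1,L/n\}=2\kappa m/M .
\]
Hence $u_1\le2em/\kappa\le m$.

Since $T_j\le d/(2u_j)$, the phases last at most $d/u_J\le n$ rounds in total. The loss of $a^*$ is
\[
\sum_{j<J}u_{j+1}T_j\le\frac{(J-1)d}{2\kappa}\le\frac H\kappa\le L .
\]
We have $k_j\ge15u_j/16$ and $J\ge\Lambda/(3\log\kappa)$. By \eqref{eq:q} and \eqref{eq:noiseless}, the regret is at least
\[
\frac{Jd}{48}\ge\frac H{144\log\kappa}.
\]
Finally, let $x=\sqrt{H/L}\ge1/23$. Then $\kappa\le17(1+x)^2$, which gives $\log\kappa\le69\log(1+x)$. The regret is thus at least $10^{-4}\rho$.

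\medskip\noindent{\em Fifth step: large budgets.}

Suppose that $L>512H$. Then $\rho\le2\sqrt{HL}$, so a regret of order $\sqrt{HL}$ suffices.

Assume first that $d\ge64$. Let $u_1$ be the largest power of two not exceeding $\min\{m,d/64\}$, so that $u_1\ge m/64\ge M/64$. We use noisy phases with
\[
J=1+\big\lfloor\log_2\min\{u_1,M\}\big\rfloor,\qquad u_j=2^{1-j}u_1,\qquad T_j=\Big\lfloor\frac L{256\,Ju_j}\Big\rfloor .
\]
From $M/64\le2^J\le2M$ we get $\Lambda/6\le J\le2\Lambda$. Since $u_J\ge u_1/M\ge L/(64n)$, the phases last at most $L/(128u_J)\le n$ rounds in total. The loss of $a^*$ is always at most $\sum_ju_jT_j\le L$.

Next we check the conditions of \eqref{eq:noisy}. We have $k_j\ge u_j/2$ and $q_j\ge d/(2u_j)\ge32$. Moreover, $L>512d\Lambda\ge256dJ$ implies $L/(256Ju_j)\ge d/u_j\ge q_j$. Hence $T_j\ge q_j$, and also $u_jT_j\ge L/(512J)$. The regret is therefore at least
\[
\frac J{128}\sqrt{\frac{dL}{1024J}}=2^{-12}\sqrt{dLJ}\ge2^{-12}\sqrt{HL/6}.
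\]

If $d<64$, then $H<300$, and a regret of order $\sqrt L$ suffices. Let $T=\lfloor L/32\rfloor$, so that $L/64\le T\le n$. In each of the first $T$ rounds, $m-1$ fixed coordinates have loss $0$. Two further coordinates have losses $(0,1)$ or $(1,0)$ according to a fresh fair coin, and all others have loss $1$. Later losses are zero. The player's expected loss is at least $T/2$. The best action $a^*$ loses at most $T/2\le L$, and by Khinchine's inequality its expected loss is at most $T/2-\sqrt{T/8}$. This completes the proof of Theorem~\ref{th:lower}.

\section{Technical lemma.}
Part (i) below is known \cite{MS}. Part (ii) is a version of it for weights that decrease over time. Both proofs use the random ordering argument for the Caro--Wei bound, see Alon and Spencer \cite{AS}.

\begin{lemma}\label{lem:graph}
Consider an undirected graph on $\{1,\dots,d\}$ with independence number $\alpha$. Terms with a zero numerator are omitted from the sums below.
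\begin{itemize}
\item[(i)] For every $x\in[0,\infty)^d$, we have $\sum_i\big(x(i)/\sum_{l\in N(i)}x(l)\big)\le\alpha$.
\item[(ii)] Let $b\ge0$, and let $w_1\ge\dots\ge w_\tau$ be vectors with coordinates in $\{0\}\cup[e^{-b},1]$. With $W_t(i)=\sum_{l\in N(i)}w_t(l)$, we have
\[
\sum_{t<\tau}\sum_i\frac{w_t(i)-w_{t+1}(i)}{W_t(i)}\le2\alpha\Big(b+\log\frac{ed}\alpha\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_d$ be independent standard exponential variables. The $i$th term in (i) is the probability that $i$ is the unique minimizer of $\xi_l/x(l)$ over $l\in N(i)$. The vertices with this property form an independent set, which proves (i).

For (ii), put $\delta_t(i)=w_t(i)-w_{t+1}(i)$. The sum to be bounded equals
\[
\int_0^\infty I(h)\,\frac{\mathrm dh}h,\qquad\text{where}\quad I(h)=\sum_{t<\tau}\sum_ih\,\delta_t(i)\,e^{-hW_t(i)} .
\]
Since $\sum_{t,i}\delta_t(i)\le d$, we have $I(h)\le hd$. Also $W_t(i)\ge e^{-b}$ whenever $\delta_t(i)>0$, and $e^{-s}\le s^{-2}$ for $s>0$. Hence $I(h)\le de^{2b}/h$.

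We claim that $I(h)\le\alpha$ as well. Let $E_{t,i}$ be the event that
\[
hw_{t+1}(i)<\xi_i\le hw_t(i)\qquad\text{and}\qquad\xi_l>hw_t(l)\ \text{ for all }l\in N(i)\setminus\{i\}.
\]
Its probability is $(e^{h\delta_t(i)}-1)e^{-hW_t(i)}\ge h\delta_t(i)e^{-hW_t(i)}$. For each $i$, at most one of these events occurs. If $i$ and $l$ are distinct neighbors and $t\le s$, then $E_{t,i}$ implies $\xi_l>hw_t(l)\ge hw_s(l)$, which excludes $E_{s,l}$. So at most $\alpha$ of the events occur together, and the claim follows by taking expectations.

We use the bound $hd$ for $h\le\alpha/d$, the bound $de^{2b}/h$ for $h\ge de^{2b}/\alpha$, and the bound $\alpha$ in between. The integral is then at most $2\alpha+\alpha\log(d^2e^{2b}/\alpha^2)$, as stated.
\end{proof}

\end{document}
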